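\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Short Proofs of the Error Bounds for Differentially Private Distribution Estimation by Functional Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cumulative distribution function (CDF) can be released privately by projecting the empirical CDF onto a function space and adding noise. Tao and Sarwate state $L^2$ error bounds for two such methods, polynomial projection and matching pursuit. This paper gives short, self-contained proofs from one elementary tail estimate and one identity per method, without the Dvoretzky--Kiefer--Wolfowitz inequality. The matching pursuit bound is proved in full, with a better exponent. The polynomial projection bound is proved with its stated constants for degrees $m\le 9$, and we show that it is false for every $m\ge 10$. We prove a corrected bound for the same algorithm in all degrees. The stated bound also holds in all degrees, with the same privacy guarantee, if the noise is added to the Legendre coefficients instead of the moments.
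\end{abstract}

\section{Introduction}
\IEEEPARstart{Q}{uantiles}, ranks, and tail probabilities can all be read from the cumulative distribution function (CDF), which makes it a natural summary to release under differential privacy (DP)~\cite{DMNS}. Tao and Sarwate~\cite{TS} estimate it by a noisy projection of the empirical CDF (eCDF). Their main results are two $L^2$ error bounds, one for polynomial projection~\cite[Theorem~3]{TS} and one for matching pursuit~\cite[Theorem~5]{TS}. This paper is about proving these bounds as simply as possible.

The only proofs we know are those in~\cite{TS}. They split the error into three or four terms, pass to the supremum norm, and apply the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{DKW} with Massart's constant~\cite{Massart}. That inequality is a substantial theorem: Reeve's short proof~\cite{Reeve} still needs a reverse martingale and a saddle-point lemma. The privacy noise is then treated by separate lemmas. In both proofs the treatment of the noise contains an invalid step (see Remarks~\ref{rem:pp} and~\ref{rem:mp}).

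Our tools are classical. Splitting the error by orthogonality is routine for series estimators, and Wasserman and Zhou~\cite{WZ} studied such estimators with perturbed coefficients. Our tail estimate combines Hoeffding's lemma~\cite{Hoeffding} and Jensen's inequality with the standard device of averaging over an auxiliary Gaussian, as used by Hsu, Kakade, and Zhang~\cite{HKZ}. General Hilbert-space inequalities of this type appear in~\cite{Pinelis,MS}. It is also known that recovery from monomial moments is exponentially ill-conditioned~\cite{Talenti,JMSS}, and Musco et al.~\cite{MMRS} avoid this in private estimation by using Chebyshev moments. The same phenomenon underlies our counterexample.

Why should an $L^2$ bound require a uniform one? It does not. A squared $L^2$ norm is an integral, so convexity reduces its tail to an estimate at a single point, where the eCDF is an average of coin flips.

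This paper makes the following contributions:
\begin{itemize}
\item We bound the error of polynomial projection in every degree using only the tail estimate and the Pythagorean theorem (Theorem~\ref{thm:pp}). Sampling error and privacy noise are handled together, so no supremum norm, maximal inequality, or union bound appears.
\item We determine exactly the degrees for which~\cite[Theorem~3]{TS} is true. It holds for $m\le9$ (Corollary~\ref{cor:pp}), which includes the range $5\le m\le8$ recommended in~\cite{TS}. We do not prove it for $m\ge10$, because there it is false (Proposition~\ref{prop:false}). A one-line change to the algorithm restores it for all $m$.
\item We prove~\cite[Theorem~5]{TS} in full from the same tail estimate and one identity (Theorem~\ref{thm:mp}).
\end{itemize}

\section{Background}

\subsection{Differential Privacy}
Datasets are neighbors if one is obtained from the other by replacing one sample. An algorithm $M$ is $(\epsilon,\delta)$-DP if $\Prob(M(X)\in E)\le e^\epsilon\Prob(M(X')\in E)+\delta$ for all neighbors $X,X'$ and all measurable $E$. The $\ell_2$ sensitivity of a vector statistic is its largest Euclidean change between neighbors. For any statistic of sensitivity at most $\Delta$, the analytic Gaussian mechanism~\cite{BW} achieves $(\epsilon,\delta)$-DP by adding $\mathcal N(0,\sigma^2\mathbf I)$ noise, where $\sigma/\Delta$ depends only on $(\epsilon,\delta)$. Our upper bounds hold for every noise scale, however it is calibrated.

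\subsection{CDF Estimation}
Let $F$ be the CDF of a distribution on $[-1,1]$, let $x_1,\dots,x_n$ be i.i.d.\ samples from it, and let $F_n(x)=\frac1n\sum_k\mathbb I(x_k\le x)$. Inner products and $\|\cdot\|_2$ refer to $L^2([-1,1])$ with Lebesgue measure. Like the two theorems of~\cite{TS}, our statements concern the estimates before any post-processing.

\section{CDF Approximation Error in $L^2$}
The following lemma controls the sampling error and Gaussian noise at once.

\begin{lemma}[Joint Tail Bound]\label{lem:tail}
Let $N=\sum_jz_jg_j$ be a finite sum, where the $g_j\in L^2$ are fixed and the $z_j$ are independent centered Gaussians, independent of the sample. The case $N=0$ is allowed. Put $D=1/n+2\E\|N\|_2^2$. Then for $t>0$ and $0<\lambda<1$,
\[
\Prob(\|F_n-F+N\|_2>t)\le(1-\lambda)^{-1/2}e^{-\lambda t^2/D}.
\]
\end{lemma}
\begin{proof}
Let $Y=F_n-F+N$ and $w(x)=\frac1{4n}+\E N(x)^2$, so that $2w/D$ is a probability density on $[-1,1]$. The log moment generating function of a centered Bernoulli variable is at most $u^2/8$, since its second derivative is a Bernoulli variance and hence at most $1/4$. By independence,
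\[
\E e^{uY(x)}\le e^{u^2w(x)/2}\qquad(u\in\mathbb R).
\]
Set $u=\xi\sqrt{\lambda/w(x)}$ and average both sides over an independent $\xi\sim\mathcal N(0,1)$. This gives
\[
\E e^{\lambda Y(x)^2/(2w(x))}\le\E e^{\lambda\xi^2/2}=(1-\lambda)^{-1/2}.
\]
Jensen's inequality for the density $2w/D$ now yields
\begin{align*}
\E e^{\lambda\|Y\|_2^2/D}&\le\int_{-1}^1\E e^{\lambda Y(x)^2/(2w(x))}\,\frac{2w(x)}{D}\,dx\\
&\le(1-\lambda)^{-1/2},
\end{align*}
and Markov's inequality finishes the proof.
\end{proof}

\section{Polynomial Projection}
Section~\ref{sec:alg} recalls the estimator and Section~\ref{sec:bound} bounds its error. Section~\ref{sec:compare} compares the result with the bound stated in~\cite{TS}.

\subsection{The Estimator}\label{sec:alg}
Let $P_i(x)=\sum_jp_{ij}x^j$ be the Legendre polynomials, so that the functions $e_i=\sqrt{i+1/2}\,P_i$ are orthonormal. Let $\Pi$ be the orthogonal projection onto $\mathcal P=\operatorname{span}\{e_0,\dots,e_m\}$. The best approximation of $F$ in $\mathcal P$ is $\hat F=\Pi F$. With $\mu_j=\frac1n\sum_kx_k^j$, integrating $e_i$ over each interval $[x_k,1]$ gives
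\begin{equation}\label{eq:coef}
\langle F_n,e_i\rangle=\sqrt{i+\tfrac12}\,\sum_{j=0}^i\frac{p_{ij}}{j+1}(1-\mu_{j+1}).
\end{equation}
Let $z_1,\dots,z_{m+1}$ be i.i.d.\ $\mathcal N(0,\sigma^2)$, with $\sigma$ calibrated to the sensitivity $\Delta_2=\sqrt{(5m+8)/(2n^2)}$ used in~\cite{TS}. We consider two ways of adding this noise. Both produce an estimate
\[
\tilde F_n=\Pi F_n+N,
\]
where $N\in\mathcal P$ is a fixed linear function of the $z_j$. We write $\E\|N\|_2^2=\sigma^2V$.

\subsubsection{Moment Perturbation}
This is~\cite[Algorithm~1]{TS}. It replaces each $\mu_j$ in~\eqref{eq:coef} by $\mu_j+z_j$. Then $\langle N,e_i\rangle\sim\mathcal N(0,\sigma^2v_i)$, and
\begin{equation}\label{eq:v}
v_i=\Big(i+\frac12\Big)\sum_{j=0}^i\frac{p_{ij}^2}{(j+1)^2},\qquad V=\sum_{i=0}^mv_i.
\end{equation}

\subsubsection{Coefficient Perturbation}
Following~\cite{WZ} and the general scheme of~\cite[Section~III]{TS}, take $N=\sum_{i=0}^mz_{i+1}e_i$. Then $V=m+1$. For neighboring datasets, Bessel's inequality shows that the coefficient vectors differ by at most $\|F_n-F_n'\|_2\le\sqrt2/n\le\Delta_2$. The same $\sigma$ therefore gives $(\epsilon,\delta)$-DP.

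\subsection{Error of the Privacy-preserving Projection}\label{sec:bound}
Because the noise lies in $\mathcal P$, it is orthogonal to the approximation error. This is the only property of $\mathcal P$ that we need.

\begin{theorem}[Upper Bound for $\|F-\tilde F_n\|_2$]\label{thm:pp}
Suppose $\|F-\hat F\|_2\le\alpha<\tau$. For either perturbation, every degree $m$, and every $0<\lambda<1$,
\[
\Prob(\|F-\tilde F_n\|_2>\tau)\le\frac1{\sqrt{1-\lambda}}\exp\left(-\frac{\lambda(\tau^2-\alpha^2)}{1/n+2\sigma^2V}\right).
\]
\end{theorem}
\begin{proof}
Since $\Pi N=N$,
\[
\tilde F_n-F=(\hat F-F)+\Pi(F_n-F+N).
\]
The two terms are orthogonal and $\Pi$ is a contraction, so $\|F-\tilde F_n\|_2^2\le\alpha^2+\|F_n-F+N\|_2^2$. Apply Lemma~\ref{lem:tail} with $t^2=\tau^2-\alpha^2$.
\end{proof}

\begin{remark}
The term $\sigma^2V$ cannot be avoided. The noise is centered and independent of the sample, so $\E\|F-\tilde F_n\|_2^2\ge\sigma^2V$.
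\end{remark}

\subsection{Effect of the Degree}\label{sec:compare}
Under the hypotheses of Theorem~\ref{thm:pp}, the bound stated in~\cite[Theorem~3]{TS} is
\begin{equation}\label{eq:stated}
\Prob(\|F-\tilde F_n\|_2>\tau)\le2e^{-t^2/A}+2(m+1)e^{-t^2/B},
\end{equation}
where
\[
t=\tau-\alpha,\qquad A=16/n,\qquad B=4(m+1)^4\sigma^2.
\]
To compare the two bounds we only have to evaluate~\eqref{eq:v}. The arithmetic is in the Appendix.

\begin{lemma}[Size of the Variances]\label{lem:v}
For moment perturbation, $V\le(m+1)^4$ if $m\le8$, and $V\le\frac53(m+1)^4$ if $m=9$. If $m\ge10$, then $v_m>2(m+1)^4$ and $v_{m+1}\ge3v_m$.
\end{lemma}

\begin{corollary}[The Stated Bound]\label{cor:pp}
Inequality~\eqref{eq:stated} holds for moment perturbation when $m\le9$, and for coefficient perturbation for every $m$.
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:pp} we have $\tau^2-\alpha^2\ge t^2$, and the denominator in the exponent is
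\[
D=\frac A{16}+\frac{V}{2(m+1)^4}B.
\]
If $D\le\frac34\max(A,B)$, then $\lambda=\frac34$ gives the bound $2e^{-t^2/\max(A,B)}$, which implies~\eqref{eq:stated}. This applies whenever $V\le(m+1)^4$. By Lemma~\ref{lem:v}, the only case left is moment perturbation with $m=9$ and $A<\frac43D$. There $D\le\frac1{12}D+\frac56B$, so $D\le\frac{10}{11}B$, and $\lambda=\frac{15}{16}$ gives the bound $4e^{-t^2/B}$.
\end{proof}

The restriction $m\le9$ is necessary.

\begin{proposition}[Failure in Higher Degrees]\label{prop:false}
Consider moment perturbation with $m\ge10$, and suppose $n\sigma^2\ge4/(m+1)^4$, as is the case when $\epsilon$ and $\delta$ are small enough. Then for every $F$ and $\alpha$, inequality~\eqref{eq:stated} fails for all sufficiently large $\tau$.
\end{proposition}
\begin{proof}
The variable $G=\langle N,e_m\rangle\sim\mathcal N(0,\sigma^2v_m)$ is independent of the sample, and
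\begin{equation}\label{eq:lower}
\|F-\tilde F_n\|_2\ge|\langle F_n-F,e_m\rangle+G|.
\end{equation}
Condition on the sample. By the symmetry of $G$, the left side of~\eqref{eq:stated} is at least
\[
\Prob(G>\tau)=\exp\left(-\frac{(1+o(1))\tau^2}{2\sigma^2v_m}\right)\qquad(\tau\to\infty).
\]
The hypothesis says that $A\le B$, so the right side is at most $(2m+4)e^{-(\tau-\alpha)^2/B}$. This is eventually smaller, because $B<2\sigma^2v_m$ by Lemma~\ref{lem:v}.
\end{proof}

\begin{remark}
The failure also occurs at a fixed accuracy. Fix $(\epsilon,\delta)$ and $\tau>\alpha>0$, let $F$ be uniform, and take $n=m^3\to\infty$. Then $A\to0$ and $B=O(1/m)$, so the right side of~\eqref{eq:stated} tends to $0$. By~\eqref{eq:lower}, the left side is at least $1-2\tau/\sqrt{2\pi\sigma^2v_m}$. This tends to $1$, since $v_m$ grows exponentially.
\end{remark}

\begin{remark}\label{rem:pp}
The argument in~\cite{TS} relies on the estimate $\|N\|_\infty\le\frac12(m+1)^2\max_j|z_j|$ of~\cite[Lemma~8]{TS}. Its proof sums the alternating coefficients $p_{ij}$ without absolute values. The estimate already fails at $m=4$, where $z=(-1,1,1,-1,-1)$ gives $N(1)=213/16>25/2$.
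\end{remark}

\section{Sparse Approximation via Matching Pursuit}
Let $\phi_1,\dots,\phi_m$ be orthonormal and fix a sparsity level $1\le s\le m$. The private matching pursuit of~\cite[Algorithm~2]{TS} starts from $\tilde r_1=F_n$. At step $i=1,\dots,s$ it selects an index $\tilde I_i$ by report noisy max and sets
\[
\tilde c_i=\langle\tilde r_i,\phi_{\tilde I_i}\rangle+z_i,\qquad\tilde r_{i+1}=\tilde r_i-\tilde c_i\phi_{\tilde I_i}.
\]
An index may be selected more than once. The output is $\tilde F_n^s=\sum_i\tilde c_i\phi_{\tilde I_i}=F_n-\tilde r_{s+1}$. The $z_i$ are i.i.d.\ Laplace variables of scale $b$. In~\cite{TS}, $b=\|\phi\|_1/(n\epsilon)$, where $\|\phi\|_1/n$ and $\epsilon$ are the sensitivity and the per-step privacy parameter supplied to the algorithm.

Let $\hat F^s$ be a best approximation of $F$ by $s$ atoms. Let $c_1,\dots,c_s$ be the $s$ inner products $\langle F_n,\phi_j\rangle$ of largest magnitude, and put $\beta=\sqrt2\sum_i|c_i|$. Since $\beta$ depends on the sample, we write the threshold of~\cite[Theorem~5]{TS} as $\tau=\alpha+\beta+t$ with $t$ fixed. The next result is that theorem, with $nt^2/16$ improved to $3nt^2/16$.

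\begin{theorem}[Upper Bound for $\|F-\tilde F_n^s\|_2$]\label{thm:mp}
Suppose $\|F-\hat F^s\|_2\le\alpha$ and $t>2sb$. Then
\begin{multline*}
\Prob(\|F-\tilde F_n^s\|_2>\alpha+\beta+t)\\
\le2e^{-3nt^2/16}+e^{s-t/(2b)}\Big(\frac t{2sb}\Big)^s.
\end{multline*}
\end{theorem}
\begin{proof}
For an index set $J$, let $\Pi_J$ project onto $\operatorname{span}\{\phi_j:j\in J\}$. Let $S$ be the set of selected indices, and let $U$ consist of $S$ together with the indices used by $\hat F^s$.

Step $i$ sets coordinate $\tilde I_i$ of the residual to $-z_i$ and changes nothing else. Hence $\tilde F_n^s=\Pi_SF_n+Z$, where $Z$ is the sum of $z_i\phi_{\tilde I_i}$ over those steps $i$ that are the last to select their index. Therefore
\[
F-\tilde F_n^s=(F-\Pi_UF)+\Pi_{U\setminus S}F_n+\Pi_U(F-F_n)-Z.
\]
The first term has norm at most $\alpha$, because $\hat F^s$ is in the range of $\Pi_U$. The second has norm at most $\sum_i|c_i|\le\beta$, because $|U\setminus S|\le s$. Thus
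\[
\|F-\tilde F_n^s\|_2\le\alpha+\beta+\|F-F_n\|_2+\sum_{i=1}^s|z_i|.
\]
Lemma~\ref{lem:tail} with $N=0$ and $\lambda=\frac34$ gives
\[
\Prob(\|F-F_n\|_2>t/2)\le2e^{-3nt^2/16}.
\]
The last term is handled by the same Chernoff bound as in~\cite{TS}. For $\theta=1-2sb/t\in(0,1)$ we have $\E e^{\theta|z_i|/b}=1/(1-\theta)$, so
\[
\Prob\Big(\sum_i|z_i|>\frac t2\Big)\le\frac{e^{-\theta t/(2b)}}{(1-\theta)^s}=e^{s-t/(2b)}\Big(\frac t{2sb}\Big)^s.
\]
Adding the two probabilities completes the proof.
\end{proof}

\begin{remark}\label{rem:mp}
The proof in~\cite{TS} compares the private and non-private runs step by step and uses $\tilde c_i-c_i=z_i$. This equality need not hold once the two runs select different atoms. The proof above needs no such comparison and is valid for any selection rule.
\end{remark}

\section{Future Directions}
Both error bounds come from orthogonality and a pointwise moment estimate. Two questions lie outside this argument. First, Theorem~\ref{thm:mp} gives no credit for selecting good atoms, and its term $\beta$ does not in general vanish as $n$ grows. A finer analysis would use the selection rule to control $\Pi_{U\setminus S}F_n$, and might also cover non-orthogonal dictionaries. Second, Proposition~\ref{prop:false} concerns the raw estimate. It would be useful to know how much of the amplified noise is removed by the isotonic post-processing used in~\cite{TS}.

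\appendix[Proof of Lemma~\ref{lem:v}]
The Legendre polynomials have the explicit form
\[
P_i(x)=2^{-i}\sum_{0\le k\le i/2}\frac{(-1)^k(2i-2k)!}{k!\,(i-k)!\,(i-2k)!}\,x^{i-2k}.
\]
Substituting into~\eqref{eq:v} gives
\[
v_i=\frac{i+\frac12}{4^i}\sum_{0\le k\le i/2}a_{ik}^2,\quad a_{ik}=\frac{(2i-2k)!}{k!\,(i-k)!\,(i-2k+1)!}.
\]
Table~\ref{tab:v} lists these values for $i\le10$. Its last column bounds $V$ for $m=i$. That column is at most $(i+1)^4$ for $i\le8$, and $16647<\frac53\cdot10^4$. The last row gives $v_{10}>59027>2\cdot11^4$.

For $i\ge10$ and $0\le k\le i/2$,
\[
\frac{a_{i+1,k}}{2a_{ik}}=1+\frac{i-1}{i-2k+2}\ge1+\frac{i-1}{i+2}\ge\frac74.
\]
Hence $v_{i+1}\ge(7/4)^2v_i\ge3v_i$. Since $(i+2)^4\le3(i+1)^4$ in this range, induction gives $v_m>2(m+1)^4$ for all $m\ge10$. \qed

\begin{table}[h]
\caption{Variances under Moment Perturbation}
\label{tab:v}
\centering
\begin{tabular}{rlrr}
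\hline
$i$ & $a_{i0},a_{i1},\dots$ & $\lceil v_i\rceil$ & $\sum_{j\le i}\lceil v_j\rceil$\\
\hline
0 & 1 & 1 & 1\\
1 & 1 & 1 & 2\\
2 & 2, 2 & 2 & 4\\
3 & 5, 6 & 4 & 8\\
4 & 14, 20, 6 & 12 & 20\\
5 & 42, 70, 30 & 41 & 61\\
6 & 132, 252, 140, 20 & 161 & 222\\
7 & 429, 924, 630, 140 & 666 & 888\\
8 & 1430, 3432, 2772, 840, 70 & 2882 & 3770\\
9 & 4862, 12870, 12012, 4620, 630 & 12877 & 16647\\
10 & 16796, 48620, 51480, 24024, 4620, 252 & 59028 & 75675\\
\hline
\end{tabular}
\end{table}

\end{document}
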